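\documentclass{scrartcl}

\usepackage{lmodern}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,mathrsfs}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newcommand{\cQ}{\mathscr{Q}}
\newcommand{\cE}{\mathscr{E}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\nop}{\mathrm{N}}
\DeclarePairedDelimiter\abs{\lvert}{\rvert}
\DeclarePairedDelimiter\norm{\lVert}{\rVert}
\DeclarePairedDelimiterX{\pair}[2]{\langle}{\rangle}{#1, #2}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\cl}{cl}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prp}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{mainthm}{Theorem}
\renewcommand{\themainthm}{\Alph{mainthm}}
\newtheorem{maincor}[mainthm]{Corollary}
\theoremstyle{definition}
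\newtheorem{dfn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rmk}[thm]{Remark}
\newtheorem{xmp}[thm]{Example}

\title{A sharp quantitative form of the quasi-convex Rockafellar theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
De Pascale and Pegon proved that a cyclically quasi-monotone operator on a separable Banach space is normal to the sublevel sets of some quasi-convex function. Unlike Rockafellar's theorem, this does not say by how much the potential increases. We show that the potential can be chosen to satisfy an inequality of subgradient type, with a gain independent of the operator, and that after a reparametrization its Clarke--Rockafellar subdifferential contains the operator. In $\R^d$, the gain at distance $r$ above the tangent hyperplane is of order $r^{(d+1)/2}$. If only cycles of length at most $N$ are tested, the same gain holds beyond a distance of order $N^{-2/(d-1)}$. If the potential has to be convex, the gain drops to $\exp(-Cr^{-(d+1)/2})$. We prove that all three exponents are optimal. As an application, we obtain a quantitative Afriat theorem for data without short cycles of revealed preferences.
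\end{abstract}

{\small
\noindent\textit{Keywords:} Quasi-convex functions, cyclical quasi-monotonicity, error bounds, Clarke--Rockafellar subdifferential, polytope approximation, revealed preference.

\smallskip
\noindent\textit{MSC 2020:} Primary 26B25, 47H05; Secondary 49J52, 52A27, 91B08.
\par}

\tableofcontents

\section{Introduction}

By Rockafellar's theorem \cite{Roc66}, an operator $T$ is cyclically monotone exactly when some proper lower semicontinuous convex function $f$ satisfies
\begin{equation}\label{subgradient}
f(y) \geq f(x) + \pair{x^*}{y-x} \qquad \text{for all } x, y \text{ and } x^* \in T(x).
\end{equation}
De Pascale and Pegon \cite{DP26} recently obtained a quasi-convex counterpart. For a cyclically quasi-monotone operator, they find a quasi-convex function such that $f(y) > f(x)$ whenever $\pair{x^*}{y-x} > 0$. Only the signs in \eqref{subgradient} survive in this conclusion, and the hypothesis involves cycles of every length.

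In this paper, we determine how much of \eqref{subgradient} can be recovered, and how much is lost by testing short cycles only. The growth of the potential can be bounded from below, independently of the operator, in every separable Banach space. In $\R^d$ we find the optimal order of this growth, the optimal error caused by ignoring long cycles, and the optimal cost of requiring a convex potential. We also show that the normal cone in \cite{DP26} can be replaced by a subdifferential which extends that of convex analysis.

\paragraph{Setting and definitions}
Throughout, $\X$ is a real separable Banach space, $B(y,r)$ is a closed ball and $B \coloneqq B(0,1)$. The space $\R^d$ carries its Euclidean norm $\abs{\cdot}$. We write $c_d, C_d$ for positive constants which depend only on $d$ and may change from line to line, and we set
\[\alpha \coloneqq \frac{d+1}{2}.\]
Let $\cQ_0(\X)$ be the set of real-valued functions on $\X$ with closed convex sublevel sets. As in \cite{DP26}, $\cE_0(\X)$ consists of those $f \in \cQ_0(\X)$ whose local minimizers are all strict global minimizers, and
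\[\nop f(x) \coloneqq \{x^* \in \X^* : \pair{x^*}{y-x} \leq 0 \text{ whenever } f(y) \leq f(x)\}.\]

Set-valued operators $T \colon \X \multimap \X^*$ are identified with their graphs. The lengths of their values play no role in quasi-monotonicity, so we introduce
\[\hat T \coloneqq \{(x, x^*/\norm{x^*}) : x^* \in T(x) \setminus \{0\}\}.\]
The \emph{height} of a point $y$ above $(x,u) \in \hat T$ is $\pair{u}{y-x}$. It is the signed distance from $y$ to the hyperplane $x + \ker u$. A \emph{path} of length $n$ consists of pairs $(x_i,u_i) \in \hat T$, $0 \leq i < n$, and an endpoint $x_n \in \X$. Its heights are the numbers $\pair{u_i}{x_{i+1}-x_i}$. It is \emph{ascending} if they are all positive, and it is a \emph{cycle} if $n \geq 1$ and $x_n = x_0$.

\begin{dfn}[Cyclic defect]
For $N \in \{2,3,\ldots,\infty\}$, set
\[\delta_N(T) \coloneqq \sup \min_{0 \leq i < n} \pair{u_i}{x_{i+1}-x_i} \in [0,+\infty],\]
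where the supremum runs over the cycles of length $n \leq N$, and $\delta_N(T) \coloneqq 0$ if $\hat T = \emptyset$. The operator $T$ is \emph{cyclically quasi-monotone} if $\delta_\infty(T) = 0$, and \emph{quasi-monotone} if $\delta_2(T) = 0$.
\end{dfn}

Thus $\delta_N(T) = 0$ means that no ascending cycle has length at most $N$. The operator $\nop f$ is cyclically quasi-monotone, because $f$ increases strictly along its ascending paths.

\begin{thm}[De Pascale--Pegon \cite{DP26}]\label{thm_DP}
An operator $T$ is cyclically quasi-monotone if and only if $T \subseteq \nop f$ for some $f \in \cQ_0(\X)$. If $\dim \X < \infty$, the maximal cyclically quasi-monotone operators are the operators $\nop f$ with $f \in \cE_0(\X)$, and they are maximal quasi-monotone.
\end{thm}

\paragraph{Main result}
We first fix the \emph{gain} $\omega(y,r)$, for $y \in \X$ and $0 < r \leq 1$. On a general space $\X$, we choose any Borel probability measure $\mu$ with full support and set
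\begin{equation}\label{gain_general}
\omega(y,r) \coloneqq \frac{r}{2}\, \mu\bigl(B(y,r/4)\bigr) > 0.
\end{equation}
On $\R^d$, we take for $\mu$ the probability measure with density proportional to $(1+\abs{z})^{-d-1}$, and we set instead
\begin{equation}\label{gain_euclidean}
\omega(y,r) \coloneqq \kappa_d\, \frac{r^{\alpha}}{(1+\abs{y})^{d+1}},
\end{equation}
where $\kappa_d > 0$ is given by Lemma~\ref{lem_gain}. The symbol $\partial$ denotes the Clarke--Rockafellar subdifferential, recalled in Section~\ref{sec_subdifferential}.

\begin{mainthm}\label{main_thm}
Let $T \colon \X \multimap \X^*$ be an operator on a separable Banach space.
\begin{enumerate}[label=(\arabic*)]
\item\label{item_growth} \emph{(Growth)} $T$ is cyclically quasi-monotone if and only if there is $f \in \cE_0(\X)$, with $0 \leq f \leq 1$, such that for all $(x,u) \in \hat T$, $y \in \X$ and $0 < r \leq 1$,
\[\pair{u}{y-x} \geq r \implies f(y) \geq f(x) + \omega(y,r).\]
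\item\label{item_subdiff} \emph{(Subdifferential form)} $T$ is cyclically quasi-monotone if and only if $T \subseteq \partial g$ for some $g \in \cQ_0(\X)$. One can arrange that $\partial g = \nop g$, and then $T = \partial g$ if $T$ is maximal cyclically quasi-monotone.
\end{enumerate}
If $\X = \R^d$ with $d \geq 2$, the following statements hold as well.
\begin{enumerate}[label=(\arabic*),resume]
\item\label{item_short} \emph{(Short cycles)} Let $N \geq d+1$ be an integer with $\delta_N(T) < +\infty$. There is $f \in \cE_0(\R^d)$, with $0 \leq f \leq 1$, such that for all $(x,u) \in \hat T$, $y \in \R^d$ and $0 < r \leq 1$,
\[\pair{u}{y-x} \geq \delta_N(T) + C_d \frac{(1+\abs{y})^2}{N^{2/(d-1)}} + r \implies f(y) \geq f(x) + \omega(y,r).\]
\item\label{item_convex} \emph{(Convex potentials)} If $T$ is cyclically quasi-monotone and $0 < r \leq 1$, there is a convex $1$-Lipschitz function $\varphi$ on $\R^d$ such that for all $x, y \in B$ and $u \in \hat T(x)$,
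\[\pair{u}{y-x} \geq r \implies \varphi(y) \geq \varphi(x) + \exp(-C_d\, r^{-\alpha}).\]
\item\label{item_sharp} \emph{(Sharpness)} The three rates are optimal, already for operators with domain in $B$ and for $y \in B$.
\begin{enumerate}[label=(\alph*)]
\item In \ref{item_growth}, $r^\alpha$ cannot be replaced by any function $\theta(r) \geq 0$ such that $\limsup_{r \to 0} \theta(r)/r^\alpha = +\infty$, even if $T$ is cyclically monotone and $f$ is only required to be real-valued and bounded below.
\item For every integer $N \geq 2$, some operator has $\delta_N(T) = 0$ and $\delta_\infty(T) \geq c_d N^{-2/(d-1)}$.
\item For every small $r$, some cyclically quasi-monotone operator allows no gain larger than $\exp(-c_d\, r^{-\alpha})$ in \ref{item_convex}.
\end{enumerate}
\end{enumerate}
\end{mainthm}

The inequality in \ref{item_growth} implies $T \subseteq \nop f$. It therefore contains the existence statement of Theorem~\ref{thm_DP}, in the same generality, and the representation of maximal operators. Our proof does not use that theorem, and we do not revisit the maximality of $\nop f$. We make no claim of optimality for the constants or for the weights in $\abs{y}$.

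\begin{rmk}[Rockafellar's formula]
Rockafellar defines his potential as a supremum of sums along paths. For a cyclically quasi-monotone operator with bounded domain in $\R^d$, the same recipe gives a canonical quasi-convex potential, provided that we keep only the ascending paths and raise their heights to the power $\alpha$ (Corollary~\ref{cor_formula}). By \ref{item_sharp}, the supremum may be infinite for every smaller power.
\end{rmk}

\begin{rmk}[Role of the dimension]
In every infinite-dimensional space, no gain is uniform over the unit ball, and short cycles give no vanishing bound on $\delta_\infty$. The restriction $N \geq d+1$ in \ref{item_short} is also necessary. See Section~\ref{sec_dimension}.
\end{rmk}

\paragraph{Application to revealed preferences}
A \emph{data set} is a set of pairs $(x,p)$, where $x \in \R^d$ is a bundle bought at prices $p \in \R^d$. We normalize prices by $\abs{p} = 1$. A \emph{strict cycle} of length $n$ is a family of observations $(x_k,p_k)$, $k < n$, with $\pair{p_k}{x_{k+1}} < \pair{p_k}{x_k}$ for all $k$, where $x_n = x_0$. The extension of Afriat's theorem \cite{Afr67} in \cite{DP26} assumes that there is no strict cycle. Excluding the short ones is enough up to an explicit error, and the resulting loss of utility can be quantified.

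\begin{maincor}[Quantitative Afriat theorem]\label{cor_afriat}
Let $d \geq 2$ and $d+1 \leq N \leq \infty$. Let $\mathcal D$ be a finite or infinite data set, with bundles in $B$ and no strict cycle of length at most $N$. There are an upper semicontinuous quasi-concave function $U \colon \R^d \to [0,1]$ and concave $1$-Lipschitz functions $U_r$, $0 < r \leq 1$, such that
\[U(x) \geq U(y) + c_d\, r^\alpha \qquad\text{and}\qquad U_r(x) \geq U_r(y) + \exp(-C_d\, r^{-\alpha})\]
whenever $(x,p) \in \mathcal D$, $y \in B$ and $\pair{p}{x-y} \geq C_d N^{-2/(d-1)} + r$. For $d \geq 3$, the three exponents are optimal even for positive bundles and prices.
\end{maincor}

\paragraph{Related works}
Daniilidis and Hadjisavvas \cite{DH99} proved that the Clarke--Rockafellar subdifferential of a lower semicontinuous quasi-convex function on a Banach space is cyclically quasi-monotone. This is the ``if'' part of \ref{item_subdiff}. The converse question, for operators of subdifferential or of normal cone type, is formulated in the introduction of \cite{DP25}. It was treated under additional assumptions in \cite{BDP02} for Plastria's subdifferential, and solved for normal cones in \cite{DP26}. In economics, quasi-concave rationalizations of infinite data sets were constructed by Reny \cite{Ren15}. Shafer \cite{Sha77} showed that excluding short cycles does not exclude long ones, and Kannai \cite{Kan74} approximated convex preferences by concavifiable ones. Items \ref{item_short}--\ref{item_sharp} give rates for these two phenomena. The defect $\delta_\infty$ is an additive version of Afriat's efficiency index \cite{Afr73}.

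Several of our tools have known antecedents. Defining a utility by measuring contour sets goes back at least to Neuefeind \cite{Neu72}, and is also done in \cite{DP25}. Longinetti, Manselli and Venturi parametrize nested convex bodies by their mean width, which controls the $d$-th power of the Hausdorff distance \cite[Proposition~3.3]{LMV15}. The exponent $(d+1)/2$ is that of the volume of a cap. It appears in the comparison of the Hausdorff distance with distances defined by mixed volumes \cite{ABC24}, and Lemma~\ref{lem_gain} is a weighted estimate of the same kind. Our lower bound applies to every possible parametrization. The failure of the exponent $1$ for convex functions in the plane underlies the counterexample of Bolte, Daniilidis, Ley and Mazet to the Kurdyka--\L{}ojasiewicz inequality \cite{BDLM10}. Lemma~\ref{lem_order} is a form of Scapparone's criterion for convex extensions of a relation \cite{Sca99}; see also \cite[Theorem~1 and Remark~4]{QT26}. Finally, Lemma~\ref{lem_sparse} adapts the polytope approximation of Dudley \cite{Dud74} and of Bronshtein and Ivanov \cite{BI75} to sets of arbitrary diameter.

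\paragraph{Structure of the proof and organization of the paper}
In Section~\ref{sec_chains}, we show that any chain of closed convex sets consists of sublevel sets of a function with the required growth, and we derive convex approximations of this function. In Section~\ref{sec_existence}, we attach such a chain to an operator. The key point is that the convex hull of a finite set is almost spanned by $N$ of its points, so that short cycles suffice to decide which point comes last. Section~\ref{sec_sharpness} derives the lower bounds from a lattice configuration on paraboloids, and concludes the proof of Theorem~\ref{main_thm}. Corollary~\ref{cor_afriat} is proved in Section~\ref{sec_application}.

\section{Chains of convex sets and their parametrization}\label{sec_chains}

No operator is involved in this section. We measure the size of convex sets (Section~\ref{sec_size}), use this size to parametrize chains (Section~\ref{sec_normalized}), and pass from quasi-convex to convex functions (Section~\ref{sec_convex}). We denote by $\mathcal K$ the family of nonempty closed convex subsets of $\X$. A \emph{chain} is a subfamily totally ordered by inclusion.

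\subsection{A size functional}\label{sec_size}

For $C \in \mathcal K$, set
\[\Phi(C) \coloneqq \int_{\X} \bigl(1-\dist(z,C)\bigr)_+ \, d\mu(z) \in [0,1].\]

\begin{lem}\label{lem_gain}
Let $C \subseteq D$ be in $\mathcal K$, let $y \in D$ and $0 < r \leq \min\{1,\dist(y,C)\}$. Then
\[\Phi(D) \geq \Phi(C) + \omega(y,r),\]
both for \eqref{gain_general} and, with a suitable $\kappa_d > 0$, for \eqref{gain_euclidean}.
\end{lem}

\begin{proof}
The difference $\Phi(D)-\Phi(C)$ is the integral of the nonnegative function
\[\Delta(z) \coloneqq \min\{1,\dist(z,C)\} - \min\{1,\dist(z,D)\}.\]
On $B(y,r/4)$ we have $\Delta \geq 3r/4 - r/4$, which settles the case \eqref{gain_general}.

In $\R^d$, projecting $y$ on $C$ gives a unit vector $v$ with $\pair{v}{c-y} \leq -r$ for all $c \in C$. Consider the cylinder of points $z = y + tv + w$, where $1/4 \leq t \leq 1/2$, $w \perp v$ and $\abs{w}^2 \leq r/8$. For such a point, $\min\{1,\dist(z,C)\} \geq t + r/2$, whereas
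\[\dist(z,D) \leq \abs{z-y} \leq t + \frac{\abs{w}^2}{2t} \leq t + \frac r4.\]
Thus $\Delta \geq r/4$ on the cylinder. It has volume $c_d\, r^{(d-1)/2}$ and lies in $B(y,1)$, where the density of $\mu$ is at least $c_d (1+\abs{y})^{-d-1}$.
\end{proof}

In particular, $\Phi$ is strictly increasing on $\mathcal K$. Moreover, every nonempty chain $\mathcal A$ satisfies
\begin{equation}\label{continuity_Phi}
\Phi\Bigl(\cl \bigcup_{C \in \mathcal A} C\Bigr) = \sup_{C \in \mathcal A} \Phi(C).
\end{equation}
Indeed, if the supremum is attained, it is attained at a largest member of $\mathcal A$. Otherwise, an increasing maximizing sequence has the same union as $\mathcal A$, and monotone convergence applies.

\subsection{Normalized functions}\label{sec_normalized}

\begin{dfn}
A function $f \in \cE_0(\X)$ is \emph{normalized} if $0 \leq f \leq 1$ and, for all $x,y \in \X$ and $0 < r \leq 1$,
\begin{equation}\label{normalized}
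\dist(y,\{f \leq f(x)\}) \geq r \implies f(y) \geq f(x) + \omega(y,r).
\end{equation}
\end{dfn}

\begin{prp}\label{prp_normalization}
For every chain $\mathcal C \subseteq \mathcal K$, there is a normalized function $f$ such that each member of $\mathcal C$ is a sublevel set of $f$.
\end{prp}

\begin{proof}
By Zorn's lemma, $\mathcal C$ is contained in a maximal chain $\mathcal M \subseteq \mathcal K$. Any element of $\mathcal K$ which is comparable with all members of $\mathcal M$ belongs to $\mathcal M$. This applies to $\X$, to every nonempty intersection of members, and to the closure of every nonempty union of members. Hence each $x$ lies in a smallest member $C(x)$, and we set
\[f(x) \coloneqq \Phi(C(x)).\]
Since $\Phi$ is strictly increasing, $C = \{f \leq \Phi(C)\}$ for every $C \in \mathcal M$. In particular, $\{f \leq f(x)\} = C(x)$. If $y \notin C(x)$, then $C(x) \subseteq C(y)$, and Lemma~\ref{lem_gain} gives \eqref{normalized}.

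A nonempty sublevel set $\{f \leq t\}$ is the union of the members $C$ with $\Phi(C) \leq t$. By \eqref{continuity_Phi}, its closure is one of these members. It is therefore closed and convex, and $f \in \cQ_0(\X)$.

Finally, let $x$ be a local minimizer, so that $x \notin D \coloneqq \cl\{f < f(x)\}$. We have $D \subseteq C(x)$, and every member of $\mathcal M$ either contains $C(x)$ or is contained in $D$. If $D$ were nonempty, the closed convex set
\[E \coloneqq \bigl\{z \in C(x) : \dist(z,D) \leq \tfrac12 \dist(x,D)\bigr\}\]
would satisfy $D \subsetneq E \subsetneq C(x)$, as one sees on a segment joining $D$ to $x$. It would then be comparable with all members of $\mathcal M$ without being one of them. Thus $D = \emptyset$, and every member contains $x$. By maximality $C(x) = \{x\}$, so $x$ is a strict global minimizer.
\end{proof}

In finite dimension, \eqref{normalized} extends to the levels that $f$ does not attain.

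\begin{cor}[Error bound]\label{cor_error_bound}
Let $f$ be normalized on $\R^d$, let $K = \{f \leq t\}$ be nonempty and let $y \notin K$. Then
\[f(y) \geq t + \omega\bigl(y,\min\{1,\dist(y,K)\}\bigr).\]
\end{cor}

\begin{proof}
Let $0 < r < \min\{1,\dist(y,K)\}$ and let $y'$ minimize $f$ on $B(y,r)$. Since $f(y') > t$, the point $y'$ is not a global minimizer of $f$, hence not a local one. The open set $\{f > t\}$ thus contains a point $x$ with $f(x) < f(y')$. Then $\{f \leq f(x)\}$ misses $B(y,r)$, and \eqref{normalized} gives $f(y) \geq t + \omega(y,r)$. Now let $r$ increase.
\end{proof}

\subsection{Convex approximation}\label{sec_convex}

\begin{prp}\label{prp_convex}
Let $f$ be normalized on $\R^d$ and $0 < r \leq 1$. There is a convex $1$-Lipschitz function $\varphi$ such that for all $x,y \in B$,
\[\dist(y,\{f \leq f(x)\}) \geq r \implies \varphi(y) \geq \varphi(x) + \exp(-C_d\, r^{-\alpha}).\]
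\end{prp}

\begin{proof}
Let $\kappa \coloneqq 3^{-d-1}\kappa_d$, so that $\omega(z,s) \geq \kappa s^\alpha$ for $\abs{z} \leq 2$. Set $\eta \coloneqq r/3$ and $J \coloneqq \lceil 1/(\kappa\eta^\alpha) \rceil$, and define
\[t_j \coloneqq \min_B f + j\kappa\eta^\alpha, \qquad K_j \coloneqq \{f \leq t_j\}, \qquad \psi \coloneqq \max_{0 \leq j \leq J} 2^j \dist(\cdot,K_j).\]
The function $\psi$ is convex and $2^J$-Lipschitz, and $K_J = \R^d$.

Let $x,y$ be as in the statement, and let $k \geq 0$ be the least index with $x \in K_k$. For $j < k$, Corollary~\ref{cor_error_bound} gives $\min\{1,\dist(x,K_j)\} \leq (k-j)^{1/\alpha}\eta \leq (k-j)\eta$. Since $K_j$ meets $B$, this distance is at most $2$. Hence $\dist(x,K_j) \leq 2(k-j)\eta \leq 2^{k-j}\eta$, and $\psi(x) \leq 2^k\eta$.

On the other hand, $t_k < f(x) + \kappa\eta^\alpha$. Every $z \in B(y,2\eta)$ is at distance at least $\eta$ from $\{f \leq f(x)\}$, so $f(z) > t_k$ by \eqref{normalized}. Therefore $\psi(y) \geq 2^{k+1}\eta \geq \psi(x) + \eta$. The function $\varphi \coloneqq 2^{-J}\psi$ has gain $2^{-J}\eta \geq \exp(-C_d\, r^{-\alpha})$.
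\end{proof}

\section{Short cycles and existence of potentials}\label{sec_existence}

We now construct the chain. The problem is first reduced to finite sets (Section~\ref{sec_order}), then to sets of $N$ points (Section~\ref{sec_sparse}). We obtain the potential in Section~\ref{sec_potential} and reparametrize it in Section~\ref{sec_subdifferential}.

\subsection{Reduction to finite sets}\label{sec_order}

\begin{lem}\label{lem_order}
Let $(H_x)_{x \in \X}$ be closed subsets of $\X$. Assume that every nonempty finite set $P \subseteq \X$ has a point $x$ with $\conv P \subseteq H_x$. Then there is a chain $(K_x)_{x \in \X}$ in $\mathcal K$ with $x \in K_x \subseteq H_x$ for all $x$.
\end{lem}

\begin{proof}
Call a total order on $F \subseteq \X$ \emph{admissible} if $\conv P \subseteq H_{\max P}$ for every nonempty finite $P \subseteq F$. Every finite $F$ has an admissible order: put last a point given by the hypothesis, and order the others by induction.

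For finite $F$, the relations on $\X$ whose restriction to $F$ is an admissible order form a nonempty closed subset of the compact space $\{0,1\}^{\X \times \X}$. These subsets decrease as $F$ increases, so they have a common element. It is an admissible order $\preceq$ on $\X$, and we take $K_x \coloneqq \cl\conv\{z : z \preceq x\}$.
\end{proof}

\begin{lem}\label{lem_sink}
Every nonempty finite set $Q \subseteq \X$ with at most $N$ points has a point $x$ such that $\pair{u}{y-x} \leq \delta_N(T)$ for all $u \in \hat T(x)$ and $y \in \conv Q$.
\end{lem}

\begin{proof}
Otherwise, for each $x \in Q$ there are $u \in \hat T(x)$ and, by linearity, $x' \in Q$ with $\pair{u}{x'-x} > \delta_N(T)$. The map $x \mapsto x'$ has a periodic orbit. This is a cycle of length at most $N$ whose heights all exceed $\delta_N(T)$, which is impossible.
\end{proof}

\subsection{Sparse approximation of convex hulls}\label{sec_sparse}

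\begin{lem}\label{lem_sparse}
For $d \geq 2$, there is $A_d > 0$ with the following property. For every integer $N \geq d+1$, every nonempty finite set $P \subseteq \R^d$ has a nonempty subset $Q$ with at most $N$ points such that
\[\forall y \in \conv P, \qquad \dist(y,\conv Q) \leq \eps_N(y) \coloneqq A_d \frac{(1+\abs{y})^2}{N^{2/(d-1)}}.\]
\end{lem}

\begin{proof}
Let $\pi$ be the metric projection on $K \coloneqq \conv P$.

\textit{Step 1: one scale.} Let $R > 0$ and $0 < \eta \leq 1$. The sphere $\{\abs{z} = 2R\}$ has an $(R\sqrt\eta/2)$-net $Z(R,\eta)$ with at most $b_d\, \eta^{-(d-1)/2}$ points, where $b_d$ depends only on $d$. With $L \coloneqq \conv \pi(Z(R,\eta))$, we claim that
\begin{equation}\label{one_scale}
\forall y \in K \cap B(0,R), \qquad \dist(y,L) \leq R\eta.
\end{equation}
Assume that $h \coloneqq \dist(y,L) > 0$, and let $v$ be a unit vector with $\pair{v}{\ell-y} \leq -h$ for all $\ell \in L$. The ray $y + \R_+ v$ meets the sphere at distance at least $R$ from $y$. So the net contains a point $z = y + tv + w$ with $t \geq R/2$, $w \perp v$ and $\abs{w} \leq R\sqrt\eta/2$. Since $\pi(z) \in L$ and $y \in K$,
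\[t + h \leq \abs{z-\pi(z)} \leq \abs{z-y} \leq t + \frac{\abs{w}^2}{2t} \leq t + \frac{R\eta}{4},\]
which proves \eqref{one_scale}.

\textit{Step 2: all scales.} For an integer $J \geq 0$, let $Z \coloneqq \{0\} \cup \bigcup_{0 \leq j < J} Z(2^j,2^{j-J})$. By Carath\'eodory's theorem, $\pi(Z) \subseteq \conv Q$ for some $Q \subseteq P$ with at most
\[n_J \coloneqq (d+1)\Bigl(1 + b_d \sum_{i=1}^J 2^{i(d-1)/2}\Bigr)\]
points. Given $y \in K$, let $j \geq 0$ be the least integer with $\abs{y} \leq 2^j$. If $j < J$, then $\dist(y,\conv Q) \leq 4^j 2^{-J}$ by \eqref{one_scale}. If $j \geq J$, the same bound holds because $\abs{y-\pi(0)} \leq \abs{y} \leq 2^j$. As $2^j \leq 2(1+\abs{y})$, we obtain
\[\dist(y,\conv Q) \leq 4(1+\abs{y})^2\, 2^{-J}.\]
Since $n_0 = d+1 \leq N$, there is a largest $J$ with $n_J \leq N$. For this choice, $N < n_{J+1} \leq C_d\, 2^{J(d-1)/2}$, and the lemma follows.
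\end{proof}

\subsection{Existence of a normalized potential}\label{sec_potential}

We set $\eps_\infty \coloneqq 0$ on any space $\X$.

\begin{thm}\label{thm_existence}
Assume either that $N = \infty$, or that $\X = \R^d$ with $d \geq 2$ and $N \geq d+1$. If $\delta_N(T) < +\infty$, there is a normalized function $f$ such that for all $(x,u) \in \hat T$, $y \in \X$ and $0 < r \leq 1$,
\[\pair{u}{y-x} \geq \delta_N(T) + 4\eps_N(y) + r \implies \dist(y,\{f \leq f(x)\}) \geq r.\]
\end{thm}

\begin{proof}
Consider the closed sets
\[H_x \coloneqq \{z \in \X : \pair{u}{z-x} \leq \delta_N(T) + \eps_N(z) \text{ for all } u \in \hat T(x)\}.\]
Let $P$ be a nonempty finite set. Take $Q \coloneqq P$ if $N = \infty$, and take $Q$ from Lemma~\ref{lem_sparse} otherwise. Let $x \in Q$ be given by Lemma~\ref{lem_sink}. Each $z \in \conv P$ is within distance $\eps_N(z)$ of $\conv Q$, hence belongs to $H_x$. Lemma~\ref{lem_order} thus provides a chain $(K_x)$, and Proposition~\ref{prp_normalization} a normalized function $f$ with $\{f \leq f(x)\} \subseteq K_x \subseteq H_x$ for every $x$.

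Let $x,u,y,r$ satisfy the hypothesis of the implication, and let $\norm{z-y} < r$. Then $\eps_N(z) \leq 4\eps_N(y)$, so $\pair{u}{z-x} > \delta_N(T) + \eps_N(z)$. Hence $z \notin H_x$, and $f(z) > f(x)$.
\end{proof}

\begin{cor}[Rockafellar's formula]\label{cor_formula}
Let $T$ be cyclically quasi-monotone on $\R^d$, with bounded domain. Set
\[F(y) \coloneqq \sup \sum_{i=0}^{n-1} \pair{u_i}{x_{i+1}-x_i}^{\alpha},\]
where the supremum runs over the ascending paths of length $n \geq 0$ ending at $y$. Then $F \in \cQ_0(\R^d)$, and $F$ is the least nonnegative function such that
\[F(y) \geq F(x) + \pair{u}{y-x}^\alpha \qquad \text{whenever } (x,u) \in \hat T \text{ and } \pair{u}{y-x} > 0.\]
\end{cor}

\begin{proof}
Take $f$ from Theorem~\ref{thm_existence} with $N = \infty$, and $R \geq 1$ such that $B(0,R)$ contains $y$ and the domain of $T$. Along an ascending path ending at $y$, a step of height $h_i$ increases $f$ by at least $\kappa_d(1+R)^{-d-1}(h_i/(2R))^\alpha$. Since $0 \leq f \leq 1$, we get $F(y) < +\infty$. The inequality follows by adding a step to a path, and the minimality by summing along paths. Finally, $F$ is the supremum of $0$ and of the functions equal to $F(x) + \pair{u}{y-x}^\alpha$ where $\pair{u}{y-x} > 0$ and to $0$ elsewhere, for $(x,u) \in \hat T$. All these functions of $y$ have closed convex sublevel sets.
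\end{proof}

\subsection{From normal cones to subdifferentials}\label{sec_subdifferential}

For a lower semicontinuous function $g \colon \X \to \R$, the Clarke--Rockafellar subdifferential \cite{Roc80} is $\partial g(x) \coloneqq \{x^* : \pair{x^*}{v} \leq g^\uparrow(x;v) \text{ for all } v \in \X\}$, where
\[g^\uparrow(x;v) \coloneqq \sup_{\eps > 0}\ \limsup_{\substack{x' \to x,\ g(x') \to g(x)\\ t \downarrow 0}}\ \inf_{\norm{v'-v} \leq \eps} \frac{g(x'+tv')-g(x')}{t}\]
and $x' = x$ is allowed. For convex $g$, it is the usual subdifferential. We compose the potential with a pure jump function, which creates both zero and infinite slopes near every point.

\begin{prp}\label{prp_subdifferential}
Let $f \in \cE_0(\X)$ be bounded below. There is a strictly increasing $\sigma \colon \R \to [0,1]$ such that $g \coloneqq \sigma \circ f$ belongs to $\cQ_0(\X)$ and $\partial g = \nop g = \nop f$.
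\end{prp}

\begin{proof}
Let $(q_n)_{n \geq 1}$ enumerate $\mathbb Q \cup \{\inf f\}$ without repetition, and set $\sigma(t) \coloneqq \sum_{n : q_n < t} 2^{-n}$. Then $\sigma$ is strictly increasing, so $g$ is quasi-convex and $\nop g = \nop f$. Moreover, $g = \sum_n 2^{-n}\mathbf 1_{\{f > q_n\}}$ is lower semicontinuous. The open intervals $I_n \coloneqq (\sigma(q_n),\sigma(q_n)+2^{-n}) \subseteq [0,1]$ are disjoint, have total length $1$, and contain no value of $g$. Fix $x \in \X$.

\textit{Step 1: $\partial g(x) \subseteq \nop g(x)$.} Let $x^* \in \partial g(x)$ and $g(y) < g(x)$. For $x'$ near $x$ we have $g(y) < g(x')$, hence $g(x'+t(y-x')) \leq g(x')$ for $0 < t \leq 1$. It follows that $\pair{x^*}{y-x} \leq g^\uparrow(x;y-x) \leq 0$. If $g(y) = g(x)$ and $y \neq x$, then $y$ is not a strict global minimizer. Since $f \in \cE_0(\X)$, it lies in $\cl\{g < g(x)\}$, and again $\pair{x^*}{y-x} \leq 0$.

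\textit{Step 2: $g^\uparrow(x;v) \geq 0$ for every $v$.} Suppose that $g^\uparrow(x;v) < -c < 0$, and let $M \coloneqq \norm{v}+1$. There is $\rho > 0$ such that, whenever $\norm{x'-x} < \rho$, $\abs{g(x')-g(x)} < \rho$ and $0 < t < \rho$,
\begin{equation}\label{descent}
B(x',Mt) \text{ meets } \{g \leq g(x')-ct\}.
\end{equation}
Choose $t_0 > 0$ with $t_0\max\{c,M\} < \rho$. Set $s_0 \coloneqq g(x)-ct_0$ and $D(s) \coloneqq \dist(x,\{g \leq s\})$. Taking $x' = x$ in \eqref{descent} shows that $D(s_0) < \rho$, and in particular $s_0 \geq 0$.

Let $s_0 \leq s < s' \leq g(x)$, and let $x' \in \{g \leq s'\}$ satisfy $\norm{x'-x} < \rho$. Either $g(x') \leq s$, or \eqref{descent} applies with $t = (s'-s)/c$. Taking the infimum over $x'$, we find
\[D(s') \leq D(s) \leq D(s') + M(s'-s)/c.\]
So $D$ is Lipschitz on $[s_0,g(x)] \subseteq [0,1]$. It is constant on each $I_n$, hence has zero derivative almost everywhere. Thus $D(s_0) = D(g(x)) = 0$, although $\{g \leq s_0\}$ is closed and misses $x$. This is a contradiction.

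\textit{Step 3: $g^\uparrow(x;v) = +\infty$ if $x^* \in \nop f(x)$ and $\pair{x^*}{v} > 0$.} Choose $\eps,\lambda > 0$ such that $\pair{x^*}{v'} > \lambda\norm{v'}$ for all $v' \in B(v,\eps)$. If $x$ is a strict global minimizer, then $f(x) = q_n$ for some $n$, and $g(x+tv') \geq g(x) + 2^{-n}$ for all $t > 0$ and $v' \in B(v,\eps)$. This proves the claim in that case.

Otherwise, there are points $y$ arbitrarily close to $x$ with $f(y) < f(x)$. For such a point, choose $q_n \in (f(y),f(x))$. On the closed set $K \coloneqq \{f \leq q_n\}$, the form $x^*$ is bounded above by $\pair{x^*}{x}$. Ekeland's variational principle \cite{Eke74}, applied to $-x^*$ on $K$, gives $x' \in K$ such that
\[\lambda\norm{x'-y} \leq \pair{x^*}{x'-y} \leq \pair{x^*}{x-y} \quad\text{and}\quad \pair{x^*}{z-x'} \leq \lambda\norm{z-x'} \text{ for all } z \in K.\]
By the second property, $x'+tv' \notin K$ for all $t > 0$ and $v' \in B(v,\eps)$. The difference quotients at $x'$ are thus at least $2^{-n}/t$, which is arbitrarily large for small $t$. By the first property, $x' \to x$ as $y \to x$. Since $g(x') \leq g(x)$, lower semicontinuity gives $g(x') \to g(x)$, and the claim follows.

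Steps 2 and 3 show that $\nop f(x) \subseteq \partial g(x)$.
\end{proof}

\section{Sharpness of the exponents}\label{sec_sharpness}

We build a long ascending path in $\R^d$, $d \geq 2$ (Section~\ref{sec_path}), and deduce the lower bounds from it and from a closed variant (Section~\ref{sec_lower}). After two examples on the role of the dimension (Section~\ref{sec_dimension}), we prove Theorem~\ref{main_thm}.

\subsection{A path on stacked paraboloids}\label{sec_path}

Let $m \geq 2$ be an integer, $\tau \coloneqq 1/(2dm)$ and $G \coloneqq \{0,\ldots,m-1\}^{d-1}$. Two points of $G$ are \emph{neighbors} if their distance is $1$. For $z,w \in [0,m]^{d-1}$ and $0 \leq s \leq m^2$, define two vectors of $\R^{d-1} \times \R$ by
\[\Pi(z,s) \coloneqq \bigl(\tau z,\ \tau^2(s-\abs{z}^2)\bigr), \qquad \nu(w) \coloneqq (2\tau w,\ 1).\]
Then $\Pi(z,s) \in B$ and $1 \leq \abs{\nu(w)} \leq 2$. Expanding the squares gives
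\begin{equation}\label{identity}
\pair{\nu(w)}{\Pi(z',s')-\Pi(z,s)} = \tau^2\bigl(s'-s+\abs{z-w}^2-\abs{z'-w}^2\bigr).
\end{equation}
If $z$ and $z^+$ are neighbors and $w = z + \frac{9}{10}(z^+-z)$, then
\begin{equation}\label{lattice}
\abs{z-w}^2-\abs{z^+-w}^2 = \tfrac45, \qquad \abs{z-w}^2-\abs{z'-w}^2 \leq -\tfrac15 \quad \text{for } z' \in G \setminus \{z,z^+\}.
\end{equation}
Indeed, $\abs{z-w}^2 = 0.81$, $\abs{z^+-w}^2 = 0.01$, and $\abs{z'-w}^2 \geq 1.01$ for the other lattice points.

The grid $G$ has a Hamiltonian path, obtained by sweeping it back and forth. Follow this path at level $s = 0$, move up to level $1$, follow it backwards, move up again, and so on until level $m^2-1$ has been swept. This enumerates $G \times \{0,\ldots,m^2-1\}$ as $(z_k,s_k)_{0 \leq k \leq L}$, with $L = m^{d+1}-1$. The step from $k$ to $k+1$, called step $k$, is \emph{horizontal} if $s_{k+1} = s_k$ and \emph{vertical} otherwise. Set $x_k \coloneqq \Pi(z_k,s_k)$ for $k \leq L$, and
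\begin{equation}\label{directions}
x_k^* \coloneqq \nu\bigl(z_k + \tfrac{9}{10}(z_{k+1}-z_k)\bigr), \qquad T_m \coloneqq \{(x_k,x_k^*) : 0 \leq k < L\}.
\end{equation}

\begin{lem}\label{lem_path}
For $0 \leq k < L$, we have
\[\pair{x_k^*}{x_{k+1}-x_k} \geq \tfrac45\tau^2 \qquad\text{and}\qquad \pair{x_k^*}{x_j-x_k} \leq -\tfrac15\tau^2 \quad \text{for all } j < k.\]
In particular, $T_m$ is cyclically quasi-monotone, and $x_0,\ldots,x_L$ is an ascending path whose heights are at least $1/(10d^2m^2)$.
\end{lem}

\begin{proof}
We evaluate the bracket in \eqref{identity}. For a horizontal step, \eqref{lattice} shows that it equals $4/5$ at $x_{k+1}$, is at most $-1/5$ at earlier points of the same level, and is at most $-1+4/5$ at lower levels. For a vertical step, its value at $x_j$ is $s_j-s_k-\abs{z_j-z_k}^2$, which equals $1$ for $j = k+1$ and is at most $-1$ for $j < k$. An ascending step between points of the domain therefore increases the index, so there is no ascending cycle.
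\end{proof}

\subsection{The three lower bounds}\label{sec_lower}

\begin{prp}[Growth]\label{prp_sharp_growth}
Let $\theta \colon (0,1] \to [0,+\infty)$ satisfy $\limsup_{r \to 0} \theta(r)/r^\alpha = +\infty$. There is a cyclically monotone operator $T$ with domain in $B$ for which no function $f \colon B \to \R$ that is bounded below satisfies
\begin{equation}\label{better_gain}
\pair{u}{y-x} \geq r \implies f(y) \geq f(x) + \theta(r)
\end{equation}
for all $(x,u) \in \hat T$, $y \in B$ and $0 < r \leq 1$.
\end{prp}

\begin{proof}
Let $e \coloneqq (0,\ldots,0,1)$ and $\rho_j \coloneqq 8^{-j}$ for $j \geq 1$. Choose $r_j > 0$ such that
\[\theta(r_j) \geq j\,(r_j/\rho_j)^\alpha \qquad\text{and}\qquad m_j \coloneqq \Bigl\lfloor \sqrt{\rho_j/(10d^2r_j)} \Bigr\rfloor \geq 2.\]
Let $S_j \coloneqq \{(\rho_j(5e+x),x^*) : (x,x^*) \in T_{m_j}\}$ and $S \coloneqq \bigcup_j S_j$. The domain of $S$ lies in $B$. Every vector $\nu(w)$ and every point $y$ in the domain of $S_j$ satisfy
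\begin{equation}\label{layers}
3\rho_j \leq \pair{\nu(w)}{y} \leq 7\rho_j < 1 = \pair{\nu(w)}{e}.
\end{equation}

Suppose that $f$ satisfies \eqref{better_gain} for $S$. By \eqref{layers}, $f \leq f(e)$ on the domain of $S$. By Lemma~\ref{lem_path}, the domain of $S_j$ contains a path with $m_j^{d+1}-2$ steps of height at least $r_j$. Hence
\[f(e) - \inf_B f \geq (m_j^{d+1}-2)\,\theta(r_j) \geq c_d\, j\]
for every $j$, and $f$ is not bounded below.

It remains to rescale the values of $S$ so that it becomes cyclically monotone. We do this by solving Afriat's inequalities. Enumerate $S$ as $(y_i,y_i^*)_{i \geq 1}$, listing first $S_1$ in reverse order, then $S_2$ in reverse order, and so on. By Lemma~\ref{lem_path} and \eqref{layers}, there are $\gamma_i \in (0,1]$ such that $\pair{y_i^*}{y_l-y_i} \leq -\gamma_i$ for all $l > i$. For $l < i$, this pairing is at most $4$. Define $\lambda_1 \coloneqq 1$, $a_i \coloneqq \lambda_i\gamma_i$ and $\lambda_{i+1} \coloneqq a_i/5$. The sequence $(a_i)$ is positive and decreasing, and
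\[a_i + \lambda_i\pair{y_i^*}{y_l-y_i} \leq a_l \qquad \text{for all } i,l.\]
Indeed, the left-hand side is at most $0$ if $l > i$, and at most $5\lambda_i = a_{i-1}$ if $l < i$. Summing along cycles shows that $T \coloneqq \{(y_i,\lambda_iy_i^*) : i \geq 1\}$ is cyclically monotone, and $\hat T = \hat S$.
\end{proof}

The choice $\theta(r) = r^\alpha\log(1/r)$ gives one operator which rules out all exponents below $\alpha$.

\begin{prp}[Short cycles]\label{prp_sharp_cycles}
For every integer $N \geq 2$, there is an operator $T$ with finite domain in $B$ such that $\delta_N(T) = 0$ and $\delta_\infty(T) \geq c_d N^{-2/(d-1)}$.
\end{prp}

\begin{proof}
We construct $M > N$ pairs $(x_k,x_k^*)$, indexed modulo $M$, such that $\pair{x_k^*}{x_j-x_k} > 0$ exactly when $j = k+1$. Then $\delta_N(T) = 0$, and $\delta_\infty(T)$ is at least the smallest height of the full cycle.

For $d = 2$, let the $x_k$ be the consecutive vertices of a regular polygon with $M = N+1$ sides inscribed in the unit circle, and let $x_k^* \coloneqq x_{k+1}$. Then
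\[\pair{x_k^*}{x_j-x_k} = \cos\frac{2\pi(j-k-1)}{M} - \cos\frac{2\pi}{M}.\]
This is nonpositive unless $j = k+1$, in which case it is at least $8/M^2$.

For $d \geq 3$, let $m$ be the least even integer with $M \coloneqq m^{d-1} > N$, so that $m \leq 3N^{1/(d-1)}$. A Hamiltonian path of $\{0,\ldots,m-1\}^{d-2}$ identifies a spanning subgraph of $G$ with a rectangular grid of size $m^{d-2} \times m$. Both sides are even, so $G$ has a Hamiltonian cycle $(z_k)$. Set $x_k \coloneqq \Pi(z_k,0)$ and define $x_k^*$ as in \eqref{directions}. By \eqref{identity} and \eqref{lattice}, these pairs have the required property, with heights at least $1/(10d^2m^2)$.
\end{proof}

No function increases at every step of a cycle. Hence the error $N^{-2/(d-1)}$ in item \ref{item_short} is needed for any positive gain.

\begin{prp}[Convex potentials]\label{prp_sharp_convex}
Let $0 < r \leq 1/(240d^2)$ and $m \coloneqq \lfloor (60d^2r)^{-1/2} \rfloor$. Let $\varphi$ be convex and $1$-Lipschitz on $B$, and let $\gamma > 0$. Assume that $\varphi(y) \geq \varphi(x) + \gamma$ whenever $(x,u) \in \hat T_m$, $y \in B$ and $\pair{u}{y-x} \geq r$. Then $\gamma \leq \exp(-c_d\, r^{-\alpha})$.
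\end{prp}

\begin{proof}
We have $m \geq 2$ and $r \leq \tau^2/15$. By Lemma~\ref{lem_path}, all increments $\Delta_k \coloneqq \varphi(x_{k+1})-\varphi(x_k)$ are at least $\gamma$.

Let $k$ be a horizontal step with $s_k \geq 1$, and let $k'$ be the previous horizontal step. The point $\Pi(z_{k+1},s_k-1)$ equals $x_j$ for some $j < k$, and in fact $j \leq k'$. This is clear if $k' = k-1$. Otherwise, step $k-1$ is vertical, $k' = k-2$, and $j \neq k-1$ because $z_{k-1} = z_k \neq z_{k+1}$. Now consider
\[y \coloneqq \tfrac23 x_j + \tfrac13 x_{k+1} = \Pi\bigl(z_{k+1},s_k-\tfrac23\bigr).\]
By \eqref{identity} and \eqref{lattice}, $\pair{x_k^*}{y-x_k} = 2\tau^2/15$, so the height of $y$ is at least $r$. Therefore $\varphi(x_k) \leq \varphi(y) \leq \frac23\varphi(x_j) + \frac13\varphi(x_{k+1})$, which gives
\[\Delta_k \geq 2\bigl(\varphi(x_k)-\varphi(x_j)\bigr) \geq 2\Delta_{k'}.\]
There are $n \coloneqq (m^2-1)(m^{d-1}-1)$ such steps, and every increment is at most $2$. Thus $\gamma \leq 2^{1-n}$, and $n-1 \geq m^{d+1}/4 \geq c_d\, r^{-\alpha}$.
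\end{proof}

\subsection{Role of the dimension}\label{sec_dimension}

\begin{xmp}[Infinite dimension]
Let $\dim \X = \infty$ and $2 \leq N < \infty$. Auerbach's lemma and the Hahn--Banach theorem give unit vectors $x_0,\ldots,x_N$ with biorthogonal functionals $x_0^*,\ldots,x_N^*$ of norm one. Set $T(x_k) \coloneqq \{x_{k+1}^*\}$, with indices modulo $N+1$. The pairing $\pair{x_{k+1}^*}{x_j-x_k}$ equals $1$ if $j = k+1$ and $0$ otherwise. Hence $\delta_N(T) = 0$ and $\delta_\infty(T) = 1$. Deleting one pair leaves a cyclically quasi-monotone operator with a path of $N$ steps of height $1$ in $B$. Any function with values in $[0,1]$ gains at most $1/N$ on one of these steps.
\end{xmp}

\begin{xmp}[Cycles of length at most $d$]
Let $v_0,\ldots,v_d$ be the vertices of a regular simplex inscribed in the unit sphere of $\R^d$. For $R > 0$, set $T(Rv_k) \coloneqq \{v_{k+1}\}$, with indices modulo $d+1$. Then $\delta_d(T) = 0$, and the origin has height $R/d$ above every pair. But $f(0) \leq \max_k f(Rv_k)$ for every quasi-convex $f$. As $R$ is arbitrary, item \ref{item_short} fails for $N \leq d$.
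\end{xmp}

\subsection{Proof of Theorem~\ref{main_thm}}

\begin{proof}[Proof of Theorem~\ref{main_thm}]
\textit{Item \ref{item_growth}.} If $T$ is cyclically quasi-monotone, apply Theorem~\ref{thm_existence} with $N = \infty$, and then \eqref{normalized}. Conversely, the inequality implies $T \subseteq \nop f$ because $\omega > 0$, so $T$ is cyclically quasi-monotone.

\textit{Item \ref{item_subdiff}.} If $T$ is cyclically quasi-monotone, item \ref{item_growth} and Proposition~\ref{prp_subdifferential} give $T \subseteq \nop g = \partial g$. Equality holds if $T$ is maximal, since $\nop g$ is cyclically quasi-monotone. Conversely, $\partial g$ is cyclically quasi-monotone for every $g \in \cQ_0(\X)$ by \cite{DH99}.

\textit{Item \ref{item_short}} follows from Theorem~\ref{thm_existence} and \eqref{normalized}, with $C_d = 4A_d$. \textit{Item \ref{item_convex}} follows from Theorem~\ref{thm_existence} with $N = \infty$ and Proposition~\ref{prp_convex}. \textit{Item \ref{item_sharp}} consists of Propositions~\ref{prp_sharp_growth}, \ref{prp_sharp_cycles} and~\ref{prp_sharp_convex}.
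\end{proof}

\section{Application to revealed preferences}\label{sec_application}

As in \cite{DP26}, we associate with a data set $\mathcal D$ the operator $T \coloneqq \{(x,-p) : (x,p) \in \mathcal D\}$. The height of a bundle $y$ above $(x,-p)$ is $\pair{p}{x-y}$, the amount that the consumer would have saved by buying $y$. Strict cycles of $\mathcal D$ are the ascending cycles of $T$.

\begin{proof}[Proof of Corollary~\ref{cor_afriat}]
By assumption, $\delta_N(T) = 0$. Let $f$ be given by Theorem~\ref{thm_existence}, and note that $4\eps_N \leq 16A_d N^{-2/(d-1)}$ on $B$. Set $U \coloneqq 1-f$ and $U_r \coloneqq -\varphi$, where $\varphi$ is given by Proposition~\ref{prp_convex}. The two inequalities follow from \eqref{normalized} and from that proposition.

For $d \geq 3$, all the directions used in Section~\ref{sec_lower} are positive multiples of vectors $\nu(w)$. They lie in the closed pointed convex cone $\{\xi : \abs{\xi} \leq 2\xi_d\}$. Choose an invertible matrix $A$, depending only on $d$, which maps the nonzero points of this cone into the open negative orthant. Choose then $\lambda > 0$ and $b \in \R^d$ such that $\Lambda x \coloneqq \lambda (A^{-1})^{\top}x + b$ maps $B$ into the intersection of $B$ with the open positive orthant. In particular, $\Lambda$ is $1$-Lipschitz. Replacing each pair $(x,x^*)$ by $(\Lambda x, Ax^*)$, and each test point $y$ by $\Lambda y$, multiplies heights by factors between $c_d$ and $C_d$. The corresponding data sets have positive bundles and prices. Composing their utility functions with $\Lambda$ and changing signs, we deduce the optimality of the three exponents from Propositions~\ref{prp_sharp_growth}, \ref{prp_sharp_cycles} and~\ref{prp_sharp_convex}.
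\end{proof}

\end{document}
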